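\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\B}{\mathcal{B}}

\title{How Deep Must a Narrow Graph Neural Network Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We answer this question, up to absolute constants, for graph neural networks (GNNs) with continuous message functions on $n$-node graphs with real weights and $d$-dimensional features. For every width $p\geq 6d+12$ we prove that: (i) with node identities, depth $\Theta(1+n/p)$ is necessary and sufficient to generate every continuous graph function exactly; (ii) without identities, GNNs generate exactly the continuous functions that respect Weisfeiler--Lehman colors, and the optimal depth is $\Theta(n+n^2/p)$; (iii) on a $D$-dimensional compact family of graphs whose colors stabilize in $T$ rounds, depth $T+O(1+D/p)$ suffices without identities, and the min-cut value can require $T+\Omega(D/p)$. Identities therefore reduce the worst-case depth by a factor of order $n$ at every such width, even on functions that can be generated without them. The lower bounds hold for approximation and assume nothing about precision or smoothness. The main ingredient of (i) is a superposition theorem for symmetric matrices. It writes any continuous function of the $\binom n2$ weights as a sum of $O(n)$ terms, each computable in constant width and depth.
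\end{abstract}

\section{Introduction}

A graph neural network stores a vector at each node and updates it by summing messages from other nodes. Its two basic resources are the length of this vector, called the width, and the number of updates, called the depth. Fereydounian, Hassani and Karbasi \cite{FHK} asked which functions of a weighted graph such a network can generate. Their answer is that every permutation-compatible function is generated when the node features are distinct, and that every function is generated when node identities are appended to the features.

Their construction, like most universality proofs, first collects an injective description of the input and then applies the target function to it. With real weights and continuous messages, a node that holds such a description needs at least $\binom n2$ coordinates. Networks in use are far narrower. Once the width is $o(n)$, even the states of all nodes together cannot determine the weights. A narrow network does, however, read the weights again in every layer, so depth may compensate for width. This paper determines the rate at which it does.

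We use the model of \cite{FHK}: every pair of nodes carries a weight and exchanges messages, there is no readout, and the target must be reproduced exactly. We require the message functions to be continuous, as multi-layer perceptrons (MLPs) are. Without this requirement width has no meaning, because one real number can encode any vector.

\textbf{Our contributions} are the following.
\begin{enumerate}
\item With node identities, width $p$ and depth $O(1+n/p)$ generate every continuous graph function, and this depth is optimal. For scalar features, width $10$ and depth $O(n)$ suffice.
\item We derive this from a new representation theorem. Kolmogorov's theorem applied to the weights uses order $n^2$ sums over all edges. Ours uses $O(n)$ vectors of row sums, whose inner functions are shifted by amounts that depend on the input.
\item Without identities, we characterize the functions generated by continuous GNNs and show that the optimal depth is $\Theta(n+n^2/p)$. More precisely, the number of refinement rounds and the dimension of the input family contribute additively to the depth.
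\item We show that the quadratic term is needed for the min-cut value, already on graphs that two rounds of the Weisfeiler--Lehman (WL) test identify up to isomorphism.
\end{enumerate}

\subsection{Related Work}

The separating power of GNNs equals that of the WL test \cite{Xu,Morris}, and this yields approximation theorems without size bounds \cite{AL}. For countable sets of inputs, width one is enough for separation \cite{Xu,Amir,Bravo}. For real inputs, the known guarantees are stated for widths that grow with the dimension of the data \cite{Amir,FSW}. For example, the network of \cite{FSW} matches the WL test with $n$ layers of width $2D+2$ on a $D$-dimensional family. With $D$ of order $n^2$, a bound of this form makes the product of depth and width cubic in $n$. The three-layer construction of \cite{FHK} has width of order $n^3$ for fixed $d$. With identities, evaluating Kolmogorov's formula \cite{Kolmogorov} term by term gives a product of order $n^2$. We show that the optimal products, for fixed $d$, are of order $n^2$ without identities and $n$ with them.

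Depth--width lower bounds for GNNs were introduced by Loukas \cite{Loukas1,Loukas2}. Cui, Guo, Wei and Su \cite{Cui} prove nearly matching bounds for one WL step, with the upper bound in a model that has a root and ports. These works count bits passing through bottlenecks of the graph, so they do not apply to real messages between all pairs of nodes. For a single continuous aggregation of a multiset, topological lower bounds appear in \cite{Corso,Wagstaff,Syed}.

\textbf{Origins of the techniques.} Inner functions that are almost constant outside thin gaps go back to Kolmogorov \cite{Kolmogorov} and Ostrand \cite{Ostrand}. We obtain them by the Baire category method of Kahane \cite{Kahane}. The dual formulation in terms of measures is that of Sternfeld \cite{Sternfeld}, and counting dimensions to choose generic parameters is as in \cite{Amir}. Our lower bounds combine the Borsuk--Ulam theorem with two familiar devices: the rectangle argument of communication complexity (see \cite{Abelson} for lower bounds with smooth real messages), and a twisted pair of edges as in \cite{CFI}. To our knowledge, the input-dependent shifts and their analysis (Lemma~\ref{lem:few}) are new, as is the potential function of Lemma~\ref{lem:good}.

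\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$, assume $n\geq2$ and $d\geq1$, and denote multisets by $\#\{\cdot\}$.

\begin{definition}[Graphs and graph functions]
A graph is a pair $G=(W,X)$, where $W=(w_{i,j})$ is a real symmetric $n\times n$ matrix with zero diagonal and $X=(x_1,\ldots,x_n)$ with $x_i\in\R^d$. These pairs form the Euclidean space $\G_{n,d}$. The cube $\Q_{n,d}\subset\G_{n,d}$ consists of the graphs whose weights and feature coordinates lie in $[0,1]$. A graph function on $K\subseteq\G_{n,d}$ is a tuple $F=(f_1,\ldots,f_n)$ of functions $f_i:K\to\R$.
\end{definition}

\begin{definition}[Continuous GNN]
A continuous GNN of depth $L\geq1$ computes
\begin{equation}\label{eq:gnn}
h_i^{(0)}=x_i,\qquad h_i^{(k)}=\sum_{j\neq i}\phi_k\big(h_i^{(k-1)},h_j^{(k-1)},w_{i,j}\big)\in\R^{p_k},\qquad k\in[L],
\end{equation}
where each $\phi_k$ is continuous on its whole Euclidean domain. Its width is $\max_{k\in[L]}p_k$. It \emph{generates} $F$ on $K$ if $h_i^{(L)}(G)=f_i(G)$ for all $G\in K$ and $i\in[n]$. A GNN \emph{with identities} starts from $h_i^{(0)}=(x_i,i)$ instead.
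\end{definition}

Identities are the hard-coded augmentation of \cite{FHK}. A node can keep part of its state, or apply a continuous map $g$ to it, by including $g(h_i)/(n-1)$ in the message. If the identities are kept in the states, the message may be any continuous function chosen separately for each pair $(i,j)$, since we can interpolate between integer identities.

\begin{definition}[WL compatibility]
The WL colors of $G$ are
\[
c_i^{(0)}=x_i,\qquad c_i^{(t+1)}=\Big(c_i^{(t)},\ \#\big\{(c_j^{(t)},w_{i,j})\mid j\neq i\big\}\Big).
\]
We write $(G,i)\equiv(G',i')$ if $c_i^{(t)}(G)=c_{i'}^{(t)}(G')$ for all $t$. A graph function on $K$ is \emph{WL-compatible} if $f_i(G)=f_{i'}(G')$ whenever $G,G'\in K$ and $(G,i)\equiv(G',i')$. We say that $G$ \emph{stabilizes in $T$ rounds} if $c^{(T)}$ and $c^{(T+1)}$ induce the same partition of $[n]$.
\end{definition}

After stabilization the partition never changes again, and every graph stabilizes in $n-1$ rounds. By induction, $h_i^{(k)}$ in \eqref{eq:gnn} is a function of $c_i^{(k)}$. Hence everything generated without identities is WL-compatible.

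\begin{remark}
We do not use the injective encodings of \cite{FHK}, and two statements there need care. First, the proposed encoding of multisets of vectors records only their projections to pairs of coordinates. It does not separate the even-weight from the odd-weight vectors of $\{0,1\}^3$; the encodings of \cite{Amir} can replace it. Second, the continuity corollary there cannot hold with messages that are continuous everywhere. Graphs with distinct features are dense, so such a GNN generating the min-cut value on them would generate it on all graphs. But the min-cut value is not WL-compatible.
\end{remark}

\section{Main Results}

Let $L(n,d,p)$ be the least $L$ such that every continuous WL-compatible function on $\G_{n,d}$ is generated by a continuous GNN of width at most $p$ and depth at most $L$. Define $L_{\rm id}(n,d,p)$ in the same way, for the same functions, using GNNs with identities.

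\begin{theorem}[Optimal depth]\label{thm:main}
A graph function on $\G_{n,d}$ is generated by a continuous GNN without identities if and only if it is continuous and WL-compatible. For $n\geq8$ and $p\geq6d+12$,
\begin{align*}
1+\frac{n}{16p}\ &\leq\ L_{\rm id}(n,d,p)\ \leq\ 8+\frac{3400\,n}{p},\\
\Big\lfloor\frac n4\Big\rfloor+\frac1{2p}\binom{\lfloor n/4\rfloor}{2}\ &\leq\ L(n,d,p)\ \leq\ 13n+5+\frac{36\,n^2}{p}.
\end{align*}
The upper bound with identities holds for all continuous graph functions. Both lower bounds hold even if only uniform approximation on compact sets is required.
\end{theorem}

In particular, $L(n,d,p)=\Theta(n)\cdot L_{\rm id}(n,d,p)$, uniformly in $d$ and $p$. We have not optimized the constants. The four inequalities come from the results of the next two sections, and Appendix~\ref{app:main} combines them.

\begin{remark}
For targets with $m$ output coordinates, the constructions need $m-1$ more channels and no more layers. Approximating each $\phi_k$ by an MLP gives uniform approximation on any compact set with the same depth and width. As with Kolmogorov's theorem, our message functions are irregular, and we give no bound on the size or precision of these MLPs.
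\end{remark}

\section{Node Identities to Generate All Continuous Functions}

\begin{theorem}[Sufficiency]\label{thm:id}
Let $b\geq1$ be an integer. Every continuous graph function on $\G_{n,d}$ is generated by a continuous GNN with identities of width at most $3d+4b+3$ and depth at most $5\lceil85n/b\rceil+3$.
\end{theorem}

For fixed $d$ and $b\leq n$, this network computes $O(n^2)$ real numbers over all nodes and layers. That is a constant number for each input weight. The next result shows that fewer will not do.

\begin{proposition}[Necessity]\label{prop:idlower}
Let $n\geq4$. There are a continuous WL-compatible function $F$ on $\G_{n,d}$ and a compact set $K$ with the following property. If a continuous GNN with identities, of width $p$ and depth $L$, approximates $F$ on $K$ with error less than $1$, then $np(L-1)\geq\binom{\lfloor n/2\rfloor}{2}$.
\end{proposition}

Following \cite{FHK}, call $F$ \emph{permutation compatible} if relabeling the nodes of the input relabels the output in the same way. For such functions the augmentation may vary from graph to graph.

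\begin{corollary}[Soft-coded augmentation]\label{cor:soft}
Let $F$ be continuous and permutation compatible, and fix $\eta>0$. With one more layer, Theorem~\ref{thm:id} holds for $F$ when the identities are replaced by arbitrary real labels at pairwise distance at least $\eta$.
\end{corollary}

Theorem~\ref{thm:id} and Corollary~\ref{cor:soft} are proved in Appendix~\ref{app:id}, and Proposition~\ref{prop:idlower} in Appendix~\ref{app:idlower}.

\subsection{Representation Theorem and Proof Sketch}

Given a function $\alpha:\R\to\R$ and univariate polynomials $Q_{s,i,j}$, define for a positive integer $s$ and $i\in[n]$
\begin{equation}\label{eq:probe}
r_{s,i}=\sum_{j\neq i}s^j\,w_{i,j},\qquad
\theta_{s,i}=\sum_{j\in[n]}Q_{s,i,j}(r_{s,j}),\qquad
u_{s,i}=\sum_{j\neq i}\alpha\big(w_{i,j}+\theta_{s,i}+2j\big).
\end{equation}
We call $(r_s,u_s)\in\R^{2n}$ the $s$-th \emph{probe} of $W$. A probe takes three layers and two channels besides the identity.

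\begin{theorem}[Representation Theorem]\label{thm:rep}
There are a continuous $\alpha$ and polynomials $Q_{s,i,j}$ of degree at most $n$ such that every continuous $f:\Q_{n,d}\to\R$ has the form
\[
f(W,X)=\sum_{s=1}^{85n}g_s\big(X,r_s(W),u_s(W)\big)
\]
with continuous functions $g_s$.
\end{theorem}

The proof is in Appendix~\ref{app:rep}. We outline it, and its use, in four steps.

\medskip\noindent\textbf{(i) Encoding a row by one number.} No continuous scalar function of a long row is injective. We choose $\alpha$ so that $u_{s,i}$ is injective on rows whose shifted entries avoid certain thin gaps. Call the other rows \emph{marked}. If two matrices have the same probe, they differ only in rows that are marked for one of them. By symmetry, they differ only in the principal block on those rows.

\medskip\noindent\textbf{(ii) Making marks independent.} A mark is one equation on $W$. With constant shifts, the same equations would hold for all matrices that agree with $W$ in the relevant entries. The shifts $\theta_{s,i}$ prevent this, because changing one row moves the gaps of every row. A matrix that has $\kappa$ marked rows in each of $6n$ probes then satisfies order $n\kappa$ equations of its own. This exceeds the number of free entries in a block of size $2\kappa$. As a result, only $O(n)$ probes can confuse a given matrix with a matrix that is at least as heavily marked.

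\medskip\noindent\textbf{(iii) Passing to an exact sum.} If the representation failed, duality would give a random matrix and, for each probe, a random partner with the same probe value. Each pair is exchangeable, so the partner is the more heavily marked one at least half of the time. This contradicts step (ii).

\medskip\noindent\textbf{(iv) Constructing the GNN.} For fixed $d$, each $g_s$ has only $O(n)$ arguments. Kolmogorov's theorem expresses it through $O(n)$ inner sums, and each node computes a constant number of them. The network handles a few probes at a time and keeps only a running total.

\section{Weisfeiler--Lehman Test Versus Narrow GNN}

Without identities, nodes with equal states cannot divide the work among themselves. They must also refine their colors using aggregations that are too narrow to be injective. The next theorem bounds the combined cost.

\begin{theorem}[Sufficiency without identities]\label{thm:anon}
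Let $K\subset\G_{n,d}$ be compact, with upper box-counting dimension at most $D$, and suppose that all graphs in $K$ stabilize in $T$ rounds. For every integer $b\geq1$, every continuous WL-compatible function on $K$ is generated on $K$ by a continuous GNN of width at most $d+3b+1$ and depth at most $T+3+\lfloor12D/b\rfloor$.
\end{theorem}

For example, graphs with weights in $\{0,1\}$ and bounded real features have $D\leq nd$. Width $O(d)$ and depth $O(n)$ then suffice, although an injective aggregation of $n$ feature vectors needs $nd$ coordinates (see \cite{Amir}).

The proof, in Appendix~\ref{app:anon}, runs a generic polynomial GNN with $b$ channels. This network sometimes merges nodes that it should separate. Each independent merger imposes $b$ equations on the input, so at most $D/b$ occur during the whole computation. A potential function shows that each of them delays the refinement by at most two layers. The target is then written as a sum of terms read from the later layers.

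\subsection{Min-Cut Problem}

The min-cut function assigns to every node the value $\min_{\emptyset\neq A\subsetneq[n]}\sum_{i\in A,\,j\notin A}w_{i,j}$. The usual obstacle to generating it is that the WL test confuses a hexagon with two triangles \cite{FHK}. A quantitative obstacle remains on graphs where the test succeeds.

\begin{theorem}[Necessity without identities]\label{thm:cut}
Let $2\leq T\leq\lfloor n/2\rfloor-2$ and $0\leq D<\binom{\lfloor n/2\rfloor-T}{2}$ be integers. There is a union $K\subset\G_{n,d}$ of two $D$-dimensional spheres such that:
\begin{enumerate}[(i)]
\item every graph in $K$ has $n$ distinct colors after $T$ rounds, and the min-cut function is WL-compatible on $K$;
\item every continuous GNN without identities that approximates the min-cut function on $K$ with error less than $1/2$ satisfies $\sum_{k=T}^{L-1}p_k\geq(D+1)/2$.
\end{enumerate}
In particular, width $p$ requires depth at least $T+(D+1)/(2p)$.
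\end{theorem}

Thus, in this range of $T$ and $D$ and for $p\geq6d+12$, the worst-case number of layers needed beyond the $T$ rounds of the WL test is $\Theta(1+D/p)$. For $T=2$, the product of depth and width must be at least $(1/16-o(1))n^2$. The proof is in Appendix~\ref{app:cut}.

\section*{Conclusion}

For continuous GNNs on weighted graphs, the optimal depth at width $p\geq6d+12$ is $\Theta(1+n/p)$ with node identities and $\Theta(n+n^2/p)$ without them. Feature augmentation was known to enlarge the class of generated functions. It also saves a factor of order $n$ on the class that was already available. These are worst-case bounds, and they leave open the optimal depth with identities for particular problems such as shortest paths.

\appendix

\section{Preliminaries for the proofs}

Besides textbook topology and measure theory, we use the following results.
\begin{itemize}
\item \emph{Kolmogorov's theorem} \cite{Kolmogorov}. Every continuous function on a compact cube in $\R^e$ equals $\sum_{q=1}^{2e+1}G_q\big(\sum_{k=1}^e\chi_{q,k}(y_k)\big)$ for some continuous $G_q,\chi_{q,k}:\R\to\R$.
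\item \emph{Borsuk--Ulam.} A continuous odd map $S^D\to\R^e$ with $e\leq D$ has a zero.
\item \emph{Descartes' rule.} A real polynomial with exactly $\sigma\geq1$ nonzero terms has fewer than $\sigma$ positive roots.
\item \emph{Duality} \cite[Chapter 4]{Rudin}. A bounded operator between Banach spaces is onto if and only if its adjoint is bounded below.
\item \emph{Product inequality} \cite[Chapter 7]{Falconer}. The Hausdorff dimension of $A\times B$ is at most the Hausdorff dimension of $A$ plus the upper box-counting dimension of $B$.
\end{itemize}

Given numbers $\delta_\nu\in(0,1/\nu)$ for $\nu=2,3,\ldots$, define the \emph{gaps at scale $\nu$} by
\[
\Gamma_\nu=\{t\in\R\mid \operatorname{dist}(t,\delta_\nu\Z)<\delta_\nu^{\,\nu}\}.
\]
A finite collection of vectors is \emph{clear} if there are infinitely many $\nu$ for which none of their coordinates lies in $\Gamma_\nu$.

\begin{lemma}[Scalar encodings]\label{lem:enc}
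For all $m$ and $n$ there are continuous $\alpha:\R^m\to\R$ and $\gamma:\R^2\to\R$, and numbers $\delta_\nu$, with the following properties. Below, $A,A',A_j,A'_j$ are multisets of $n-1$ points of $\R^m$, and $v(A)=\sum_{a\in A}\alpha(a)$.
\begin{enumerate}[(i)]
\item If $A\cup A'$ is clear and $v(A)=v(A')$, then $A=A'$.
\item If the union of $A_1,\ldots,A_n,A'_1,\ldots,A'_n$ is clear and
\[
\sum_{j\neq i}\gamma\big(v(A_i),v(A_j)\big)=\sum_{j\neq i'}\gamma\big(v(A'_{i'}),v(A'_j)\big),
\]
then $A_i=A'_{i'}$ and $\#\{A_1,\ldots,A_n\}=\#\{A'_1,\ldots,A'_n\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\nu$ and $\delta\in(0,1/\nu)$. Remove from $[-\nu,\nu]^m$ the points that have a coordinate at distance less than $\delta^\nu$ from $\delta\Z$. What remains is a finite union of disjoint compact boxes of side at most $\delta$. For points in these boxes, the \emph{type} of $A$ is the multiset of boxes containing its points. The type of $(A_1,\ldots,A_n;i)$ is the type of $A_i$ together with the multiset of types of the other $A_j$. Call $(\alpha,\gamma)$ \emph{$(\nu,\delta)$-separating} if different types always give different sums, both in (i) and in (ii).

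Work in the Banach space of pairs of bounded continuous functions. Let $O_\nu$ be the set of pairs that are $(\nu,\delta)$-separating for some $\delta$. This set is open: there are finitely many types, the tuples of each type form a compact set, and disjoint compact images stay disjoint under small perturbations.

It is also dense. Given $(\alpha,\gamma)$, take $\delta$ so small that $\alpha$ varies little on each box. By Tietze's theorem, a small perturbation makes $\alpha$ constant on each box, with constants that are linearly independent over $\mathbb Q$. Now $v(A)$ depends only on the type of $A$ and determines it. Perturb $\gamma$ so that its values at the finitely many pairs $(v(A),v(A'))$ are linearly independent over $\mathbb Q$. The sum in (ii) then determines the multiset of its argument pairs, and hence the type.

By Baire's theorem, some $(\alpha,\gamma)$ lies in every $O_\nu$. Let $\delta_\nu$ be a witness for $O_\nu$. Under the hypothesis of (i) or (ii), the two sides have equal types for infinitely many $\nu$. Each such $\nu$ gives a matching of the points that moves every coordinate by at most $\delta_\nu$. In case (ii), it matches whole multisets to one another and $A_i$ to $A'_{i'}$. One of the finitely many matchings occurs infinitely often, and it must match equal points.
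\end{proof}

Let $E_q$ be the set of points of $\R^q$ that lie in $(\Gamma_\nu)^q$ for infinitely many $\nu$. Note that $0\in E_q$.

\begin{lemma}[Generic parameters]\label{lem:gen}
Let $Y\subset\R^a$ be bounded, with upper box-counting dimension less than $q$, and let $P:\R^a\times\R^M\to\R^q$ be polynomial. For almost every $\tau\in\R^M$, there is no $y\in Y$ such that $P(y,\tau)\in E_q$ and $\partial_\tau P(y,\tau)$ has rank $q$.
\end{lemma}

\begin{proof}
Inside a fixed bounded set, $(\Gamma_\nu)^q$ is covered by $O(\delta_\nu^{-q})$ cubes of side $2\delta_\nu^{\,\nu}$. The series $\sum_\nu\delta_\nu^{\varepsilon\nu-q}$ converges for every $\varepsilon>0$. Hence $E_q$ has Hausdorff dimension zero.

Near a point where the rank is $q$, split $\tau=(\tau',\tau'')$ so that $\partial_{\tau'}P$ is invertible. Then $(y,\tau)\mapsto(y,P(y,\tau),\tau'')$ is a local diffeomorphism. Countably many such neighborhoods cover all points of rank $q$. The exceptional $\tau$ therefore lie in countably many smooth images of subsets of $Y\times E_q\times\R^{M-q}$. This product has Hausdorff dimension less than $M$, so the images are null sets.
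\end{proof}

\begin{lemma}[Random collisions]\label{lem:dual}
Let $Z$ be a compact metric space, let $f:Z\to\R$ be continuous, and let $y_1,\ldots,y_\Lambda$ be continuous maps from $Z$ to Euclidean spaces. Put $\Phi=(f,y_1,\ldots,y_\Lambda)$. Suppose that $f$ is not of the form $\sum_sg_s\circ y_s$ with continuous $g_s$. Then there are jointly distributed random points $z_0,\ldots,z_\Lambda$ of $Z$ such that, for each $s\in[\Lambda]$:
\begin{enumerate}[(i)]
\item $y_s(z_s)=y_s(z_0)$ almost surely;
\item $(z_0,z_s)$ and $(z_s,z_0)$ have the same law;
\item $\Pr[\Phi(z_s)\neq\Phi(z_0)]\geq1/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Omega=\Phi(Z)$, with coordinate projections $\pi_s:\Omega\to y_s(Z)$. By the hypothesis and Tietze's theorem, the operator $(g_s)_s\mapsto\sum_sg_s\circ\pi_s$ from $\bigoplus_sC(y_s(Z))$ to $C(\Omega)$ is not onto. By duality there is a signed measure $\mu$ on $\Omega$ of total variation $1$ such that $\|(\pi_s)_*\mu\|\leq1/3$ for all $s$. Write $\mu=\epsilon|\mu|$ with a Borel function $\epsilon:\Omega\to\{\pm1\}$.

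Using a Borel section of $\Phi$, choose $z_0$ so that $\Phi(z_0)$ has law $|\mu|$. Given $z_0$, draw the points $z_s$ independently, taking $z_s$ from the conditional law of $z_0$ given the value $y_s(z_0)$. Conditionally on that value, $z_0$ and $z_s$ are independent and identically distributed. This gives (i) and (ii).

Put $\bar\epsilon_s=\E[\epsilon(\Phi(z_0))\mid y_s(z_0)]$. Then
\[
\E\big[\epsilon(\Phi(z_0))\,\epsilon(\Phi(z_s))\big]=\E\,\bar\epsilon_s^{\,2}\leq\E|\bar\epsilon_s|=\|(\pi_s)_*\mu\|\leq\tfrac13 .
\]
So the two signs differ with probability at least $1/3$, which gives (iii).
\end{proof}

\begin{lemma}[From the cube to all graphs]\label{lem:ext}
For every continuous graph function $F$ on $\G_{n,d}$ there is a continuous graph function $\tilde F$ on $\Q_{n,d}$, WL-compatible if $F$ is, with the following property. Suppose that a continuous GNN of depth $L$ and width $p\geq d+2$, with or without identities, keeps $x_i$ in every layer and ends in the state $(x_i,\tilde f_i)$ on $\Q_{n,d}$. Then a GNN of the same kind, of depth $L+3$ and width $p$, generates $F$ on $\G_{n,d}$.
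\end{lemma}

\begin{proof}
Let $S(G)=\sum_i(|x_i|^2+\sum_jw_{i,j}^2)$. Its sublevel sets are compact, so there is a continuous $\omega:\R\to(0,\infty)$ with $|f_i(G)|\leq\omega(S(G))/(1+S(G))$ for all $G$ and $i$. Let $\sigma$ apply a fixed homeomorphism $\R\to(0,1)$ to all edge weights and feature coordinates. Define $\tilde f_i(\sigma(G))=f_i(G)/\omega(S(G))$, and let $\tilde f_i=0$ on the boundary of the cube. This is continuous, because $S(G)\to\infty$ as $\sigma(G)$ approaches the boundary.

The color $c_i^{(2)}$ determines the multisets of all weights and all features. It therefore determines $S$ and whether a graph lies on the boundary. Since $\sigma$ and its inverse preserve $\equiv$, WL compatibility passes to $\tilde F$.

Run the given GNN on $\sigma(G)$ by storing the original $x_i$ and applying $\sigma$ inside the messages. Two further layers compute $S(G)$ at every node in one channel. A last layer multiplies $\tilde f_i$ by $\omega(S(G))$.
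\end{proof}

\section{Proof of Theorem~\ref{thm:rep}}\label{app:rep}

Let $\Lambda=85n$, and take $\alpha$ and $\Gamma_\nu$ from Lemma~\ref{lem:enc} with $m=1$. All matrices in this appendix are symmetric, with zero diagonal and entries in $[0,1]$.

At scale $\nu$, row $i$ of $W$ is \emph{marked in probe $s$} if $w_{i,j}+\theta_{s,i}(W)+2j\in\Gamma_\nu$ for some $j\neq i$. Let $N_s^\nu(W)$ be the number of such rows. Let $\kappa^\nu(W)$ be the $6n$-th largest of $N_1^\nu(W),\ldots,N_\Lambda^\nu(W)$. Thus
\begin{equation}\label{eq:quantile}
\big|\{s\mid N_s^\nu(W)\geq\kappa^\nu(W)\}\big|\geq6n,\qquad \big|\{s\mid N_s^\nu(W)>\kappa^\nu(W)\}\big|<6n.
\end{equation}

\begin{lemma}\label{lem:few}
For almost every choice of the coefficients of the $Q_{s,i,j}$, the following holds. Let $W_0,\ldots,W_\Lambda$ be any matrices such that $W_s$ and $W_0$ have the same $s$-th probe for each $s\in[\Lambda]$. Put
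\[
\B_\nu=\big\{s\in[\Lambda]\ \big|\ W_s\neq W_0,\ \ N_s^\nu(W_0)\leq\kappa^\nu(W_s),\ \ N_s^\nu(W_s)\leq\kappa^\nu(W_s)\big\}.
\]
Then $|\B_\nu|\leq2n$ for all sufficiently large $\nu$, where the threshold may depend on the matrices.
\end{lemma}

\begin{proof}
The \emph{pattern} at scale $\nu$ records which arguments of $\alpha$ in \eqref{eq:probe} lie in $\Gamma_\nu$, over all probes and all the given matrices. There are finitely many patterns. Hence, for all large $\nu$, the pattern at $\nu$ occurs at infinitely many scales. Fix such a $\nu$ and drop it from the notation.

By Descartes' rule we have the following fact.
\begin{itemize}
\item[$(*)$] If the $j$-th rows of two matrices differ in exactly $\sigma\geq1$ entries, then the two matrices have the same value of $r_{s,j}$ for fewer than $\sigma$ probes $s$.
\end{itemize}

\emph{Step 1: the differences lie in small blocks.} For $s\in\B$, let $J_s\neq\emptyset$ be the set of rows in which $W_s$ and $W_0$ differ. The two matrices have the same $r_s$, and hence the same $\theta_s$. Suppose that row $i$ is unmarked in probe $s$ for both. Since the pattern recurs, the arguments of $\alpha$ in the two sums $u_{s,i}$ form a clear collection. By Lemma~\ref{lem:enc}(i), the two multisets of arguments coincide. The $j$-th argument lies in $\theta_{s,i}+[2j,2j+1]$, and these intervals are disjoint. So the two rows coincide. Consequently,
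\begin{equation}\label{eq:block}
|J_s|\leq N_s(W_0)+N_s(W_s)\leq2\kappa(W_s).
\end{equation}
By symmetry, $W_s-W_0$ is supported on $J_s\times J_s$.

\emph{Step 2: it suffices to count rows.} A \emph{variant} of $s\in\B$ is a pair consisting of an index $j\in J_s$ and the $j$-th row of $W_s$. Let $\mathcal V$ be the set of all variants. Let each $s\in\B$ give a charge $1/|J_s|$ to each of its variants. Consider a variant that differs from the corresponding row of $W_0$ in $\sigma$ entries. Each charge it receives is at most $1/\sigma$, by Step 1. It receives fewer than $\sigma$ charges, by $(*)$. Therefore $|\B|\leq|\mathcal V|$.

\emph{Step 3: selecting matrices with new rows.} Go through $\B$ in order of nonincreasing $\kappa(W_s)$, and select $s$ if it has a variant not seen before. Denote the selected matrices by $W^1,W^2,\ldots$, their sets of changed rows by $J^1,J^2,\ldots$, and their values of $\kappa$ by $\kappa_1\geq\kappa_2\geq\cdots\geq1$. Let $j_a$ be the row index of a new variant of $W^a$. By \eqref{eq:block}, $|\mathcal V|\leq2\sum_a\kappa_a$. It remains to prove that $\sum_a\kappa_a<n$.

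Suppose otherwise. Keep the shortest initial segment $W^1,\ldots,W^R$ for which $S=\sum_{a\leq R}\kappa_a\geq n$. Then $R\leq n$ and $\sum_{a<R}\kappa_a<n$.

Let $a'<a\leq R$. Row $j_a$ of $W^{a'}$ is either the row of $W_0$ or an earlier variant, so it differs from row $j_a$ of $W^a$. The two rows differ in at most $|J^{a'}|+|J^a|\leq4\kappa_{a'}$ entries. By $(*)$, all but at most $4n$ probes $s$ satisfy
\begin{equation}\label{eq:fresh}
r_{s,j_a}(W^a)\neq r_{s,j_a}(W^{a'})\qquad\text{for all }a'<a.
\end{equation}

\emph{Step 4: counting equations.} By \eqref{eq:quantile}, for each $a\leq R$ we can choose $2n$ probes $s$ that satisfy \eqref{eq:fresh} and have $N_s(W^a)\geq\kappa_a$. In each of them choose $\kappa_a$ marked rows $i$ of $W^a$, and in each such row an entry $j$ that witnesses the mark. This gives $q=2nS$ numbers
\[
P_{a,s,i}=w^a_{i,j}+\theta_{s,i}(W^a)+2j .
\]
Since the pattern recurs, the vector $P$ of these numbers lies in $E_q$.

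Regard $P$ as a polynomial map of $(y,\tau)$. Here $\tau$ lists the coefficients of all the $Q_{s,i,j}$, and $y$ lists the edge weights of $W_0$ and those of each $W^a$ inside $J^a\times J^a$. The vector $y$ ranges over a cube of dimension
\[
\binom n2+\sum_{a\leq R}\binom{|J^a|}{2}\ \leq\ \frac{n^2}{2}+\sum_{a\leq R}n\kappa_a\ \leq\ \frac32\,nS\ <\ q .
\]

We claim that $\partial_\tau P$ has rank $q$ at our point. For each chosen triple $(a,s,i)$, consider the direction in which only $Q_{s,i,j_a}$ changes, by the polynomial
\[
t\mapsto\prod_{a'<a}\big(t-r_{s,j_a}(W^{a'})\big).
\]
Its degree is less than $n$. The derivative of $P_{a',s',i'}$ in this direction vanishes if $(s',i')\neq(s,i)$, and also if $a'<a$. The derivative of $P_{a,s,i}$ is nonzero by \eqref{eq:fresh}. Ordering the triples by $a$, we obtain a triangular $q\times q$ matrix with nonzero diagonal. This proves the claim.

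The map $P$ and the cube are determined by $R$, the sets $J^a$ and the chosen indices $(a,s,i,j)$. There are finitely many such choices. Apply Lemma~\ref{lem:gen} to each choice whose cube has dimension less than $q$. Outside the union of the resulting null sets of $\tau$, the configuration just constructed does not exist. Hence $\sum_a\kappa_a<n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rep}]
Fix polynomials as in Lemma~\ref{lem:few}, and suppose that some $f$ has no representation. Apply Lemma~\ref{lem:dual} with $Z=\Q_{n,d}$ and $y_s=(X,r_s,u_s)$. We obtain random graphs $(W_s,X_s)$ with $X_s=X_0$ almost surely, so $\Pr[W_s\neq W_0]\geq1/3$. By exchangeability, for every $\nu$,
\[
\Pr\big[W_s\neq W_0\ \text{ and }\ \kappa^\nu(W_0)\leq\kappa^\nu(W_s)\big]\geq\tfrac16 .
\]
On this event $s\in\B_\nu$, unless $N_s^\nu(W_0)>\kappa^\nu(W_0)$ or $N_s^\nu(W_s)>\kappa^\nu(W_s)$. These two exceptions have the same probability, because $W_s$ and $W_0$ have the same law. By \eqref{eq:quantile}, the probabilities of the first exception sum over $s$ to at most $6n$. Thus, for every $\nu$,
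\[
\E|\B_\nu|\geq\frac{85n}{6}-12n=\frac{13n}{6}.
\]
On the other hand, $|\B_\nu|\leq\Lambda$ always, and $\limsup_\nu|\B_\nu|\leq2n$ almost surely by Lemma~\ref{lem:few}. The reverse Fatou inequality gives $\limsup_\nu\E|\B_\nu|\leq2n$, a contradiction.
\end{proof}

\section{Proofs of Theorem~\ref{thm:id} and Corollary~\ref{cor:soft}}\label{app:id}

\begin{proof}[\bf Proof of Theorem~\ref{thm:id}]
We first work on $\Q_{n,d}$. Apply Theorem~\ref{thm:rep} to each $f_i$; the probes are the same for all $i$. Split them into $\lceil85n/b\rceil$ groups of size at most $b$. The terms of $f_i$ in one group add up to a continuous function of the features and of the probes in that group. It has $e\leq n(d+2b)$ arguments, which range over a compact set.

We use Kolmogorov's theorem in its standard form, in which the inner functions $\chi_{q,k}$ depend only on the cube and not on the function represented. The contribution of the group to $f_i$ is then $\sum_{q=1}^{2e+1}G_{i,q}(v_q)$, where the inner sums $v_q$ do not depend on $i$. Assign these sums to the nodes, at most $2d+4b+1$ to each.

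Node $i$ permanently stores $x_i$, its identity and a running total that starts at zero. Each group takes five layers.
\begin{enumerate}
\item Compute $r_{s,i}$ for the probes $s$ in the group.
\item Compute $\theta_{s,i}$, keeping $r_{s,i}$.
\item Compute $u_{s,i}$, keeping $r_{s,i}$ and discarding $\theta_{s,i}$.
\item Compute the inner sums assigned to $i$, and discard the probes. Each summand depends on a single coordinate held by one node, so this has the form \eqref{eq:gnn}.
\item Add $\sum_qG_{i,q}(v_q)$ to the total. The message from $j$ to $i$ contains the terms assigned to $j$.
\end{enumerate}
In each layer a node includes its own contribution with the factor $1/(n-1)$. The width is at most $(d+2)+(2d+4b+1)$. After the last group the total equals $f_i$. Lemma~\ref{lem:ext} extends the result to $\G_{n,d}$ with three more layers.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:soft}]
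Let $\lambda_1,\ldots,\lambda_n$ be the labels. One layer computes the rank
\[
1+\sum_{j\neq i}\min\{1,\max\{0,(\lambda_i-\lambda_j)/\eta\}\}
\]
of each node. Use the ranks as identities in the network of Theorem~\ref{thm:id}. The update \eqref{eq:gnn} commutes with relabeling, so each node outputs its value of $F$ on the graph relabeled by rank. By permutation compatibility, this is its value on the original graph.
\end{proof}

\section{Proof of Theorem~\ref{thm:anon}}\label{app:anon}

Let $\ell=\lfloor12D/b\rfloor+1$ and $m=2(d+b)+1$. For $0\leq t<T+\ell$, let $\psi_t:\R^m\to\R^b$ be polynomial of degree at most $n^2$. Define states $e_i^{(t)}\in\R^{d+b}$ and multisets $A_i^{(t)}$ by
\[
e_i^{(0)}=(x_i,0),\qquad A_i^{(t)}=\#\big\{(e_i^{(t)},e_j^{(t)},w_{i,j})\mid j\neq i\big\},\qquad e_i^{(t+1)}=\Big(x_i,\sum_{a\in A_i^{(t)}}\psi_t(a)\Big).
\]
Call $t$ \emph{good} for $G$ if $e_i^{(t)}=e_j^{(t)}$ implies $c_i^{(T)}=c_j^{(T)}$, and \emph{bad} otherwise. For $G\in K$, nodes with equal states at a good time have equal colors in all rounds.

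\begin{lemma}\label{lem:good}
For almost every choice of the $\psi_t$, every $G\in K$ has at most $2D/b$ bad times $t$ with $T\leq t<T+\ell$.
\end{lemma}

\begin{proof}
View each $A_i^{(t)}$ as a counting measure, and put
\[
\rho_t=\dim\operatorname{span}\big\{A_i^{(t)}-A_j^{(t)}\ \big|\ e_i^{(t+1)}=e_j^{(t+1)}\big\}.
\]

\emph{Step 1: generically, $b\sum_t\rho_t\leq D$ on $K$.} For each $t$, choose $\rho_t$ pairs $(i,j)$ that give a basis of this span. The last $b$ coordinates of the differences $e_i^{(t+1)}-e_j^{(t+1)}$ form a polynomial map $P$ of $G$ and the coefficients. It has $q=b\sum_t\rho_t$ components, and its value is $0\in E_q$. The components for time $t$ depend only on $\psi_0,\ldots,\psi_t$ and are linear in $\psi_t$. These linear forms are independent, because polynomials of degree $n^2$ take arbitrary values on the fewer than $n^2$ points of $\bigcup_iA_i^{(t)}$. The Jacobian in the coefficients is therefore block triangular of rank $q$. Lemma~\ref{lem:gen}, applied with $Y=K$ to the finitely many choices of pairs, excludes $q>D$.

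\emph{Step 2: a potential.} Fix $G\in K$. Let $V_a\subseteq\R^n$ be the space of vectors that are constant on the color classes of round $a$. Let $U_t$ be the space of vectors that are constant on the classes of equal states $e^{(t)}$. Then $V_0\subseteq V_1\subseteq\cdots$ and $V_0\subseteq U_t$. Define
\[
\Delta_a(t)=\dim V_a-\dim(V_a\cap U_t),\qquad \Pi_t=\min_{0\leq a\leq T}\big(T-a+\Delta_a(t)\big).
\]
We have $\Pi_0\leq T$, and $t$ is good exactly when $\Pi_t=0$. We claim that
\begin{equation}\label{eq:pot}
\Pi_{t+1}\leq\max\{\Pi_t-1,0\}+2\rho_t .
\end{equation}

A vector in $U_t$ has entries $g(e_i^{(t)})$ for some function $g$. Its $i$-th entry is the average over $A_i^{(t)}$ of $g$ applied to the first block of coordinates. So its membership in $U_{t+1}$ amounts to at most $\rho_t$ independent linear conditions. Hence $\Delta_a(t+1)\leq\Delta_a(t)+\rho_t$ for every $a$. This proves \eqref{eq:pot} if $\rho_t\geq1$ or $\Pi_t=0$.

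Now let $\rho_t=0$ and $\Pi_t>0$. Nodes with equal states at time $t+1$ have equal multisets $A^{(t)}$. It follows that $U_t\subseteq U_{t+1}$, and that $V_a\subseteq U_t$ implies $V_{a+1}\subseteq U_{t+1}$. Take $a$ attaining the minimum in $\Pi_t$.
\begin{itemize}
\item If $\Delta_a(t)=0$, then $a<T$ and $\Delta_{a+1}(t+1)=0$.
\item Otherwise, let $a'<a$ be the largest index with $V_{a'}\subseteq U_t$. Then $V_{a'+1}$ lies in $V_a\cap U_{t+1}$ but not in $U_t$, so $\Delta_a(t+1)<\Delta_a(t)$.
\end{itemize}
In both cases $\Pi_{t+1}\leq\Pi_t-1$, and \eqref{eq:pot} is proved.

\emph{Step 3: summing.} Iterating \eqref{eq:pot} gives $\Pi_T\leq2\sum_{t<T}\rho_t$. Summing \eqref{eq:pot} over $T\leq t<T+\ell$ bounds the number of bad times in this range by $\Pi_T+2\sum_{t\geq T}\rho_t$. By Step 1, this is at most $2D/b$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $t$ be good for $G\in K$. Suppose that $A_i^{(t)}(G)=A_{i'}^{(t)}(G')$ and that every multiset $A_{j'}^{(t)}(G')$ occurs among the $A_j^{(t)}(G)$. Then $(G,i)\equiv(G',i')$.
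\end{lemma}

\begin{proof}
We show by induction on $a$ that $e_j^{(t)}(G)=e_{j'}^{(t)}(G')$ implies $c_j^{(a)}(G)=c_{j'}^{(a)}(G')$. For $a=0$, the state contains the feature. For the step, choose $k$ with $A_k^{(t)}(G)=A_{j'}^{(t)}(G')$. The induction hypothesis gives $c_k^{(a+1)}(G)=c_{j'}^{(a+1)}(G')$. The nodes $k$ and $j$ of $G$ have equal states at a good time, so $c_j^{(a+1)}(G)=c_k^{(a+1)}(G)$. This completes the induction. Finally, $i$ and $i'$ have equal states because their multisets are equal.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:anon}]
Fix the $\psi_t$ as in Lemma~\ref{lem:good}, and take $\alpha,\gamma,\Gamma_\nu$ from Lemma~\ref{lem:enc} for dimension $m$. Use $\Lambda=\ell b>12D$ indices $s$, and assign $b$ of them to each time $t$ with $T\leq t<T+\ell$. For an index $s$ with time $t$ and a shift $\tau_s\in\R$, define
\[
v_{s,i}=\sum_{a\in A_i^{(t)}}\alpha(a+\tau_s\mathbf 1),\qquad y_s(G,i)=\sum_{j\neq i}\gamma(v_{s,i},v_{s,j}),
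\]
where $\mathbf 1$ is the all-ones vector. Let $M_s^\nu(G)=1$ if some coordinate of some $a+\tau_s\mathbf 1$, with $a\in\bigcup_iA_i^{(t)}$, lies in $\Gamma_\nu$. Let $M_s^\nu(G)=0$ otherwise.

For almost every choice of the shifts,
\begin{equation}\label{eq:marks}
\limsup_\nu\sum_sM_s^\nu(G)\leq D\qquad\text{for all }G\in K.
\end{equation}
Indeed, a failure would give $q>D$ distinct indices, and one shifted coordinate for each, forming a vector in $E_q$. This vector is polynomial in $G$ and the shifts, and its Jacobian in the $q$ shifts involved is the identity. Lemma~\ref{lem:gen} excludes each of the finitely many choices. Fix shifts satisfying \eqref{eq:marks}.

We claim that there are continuous $g_s$ with
\begin{equation}\label{eq:anonrep}
f_i(G)=\sum_sg_s\big(y_s(G,i)\big)\qquad\text{on }K\times[n].
\end{equation}
Otherwise Lemma~\ref{lem:dual} gives random points $z_s=(G_s,i_s)$ of $K\times[n]$. The target and all the $y_s$ are WL-compatible, so $z_s\equiv z_0$ implies $\Phi(z_s)=\Phi(z_0)$.

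Suppose that the time of $s$ is good for $G_0$ and that $M_s^\nu(G_0)=M_s^\nu(G_s)=0$ for infinitely many $\nu$. Then Lemmas~\ref{lem:enc}(ii) and~\ref{lem:transfer} give $z_s\equiv z_0$. At most $2D$ indices have a time that is bad for $G_0$. Hence, almost surely and for all large $\nu$,
\[
\big|\{s\mid\Phi(z_s)\neq\Phi(z_0)\}\big|\leq2D+\sum_sM_s^\nu(G_0)+\sum_sM_s^\nu(G_s).
\]
The two sums have the same expectation, since each $G_s$ has the law of $G_0$. Fatou's lemma, its reverse form and \eqref{eq:marks} now give
\[
\frac\Lambda3\leq2D+2\limsup_\nu\E\sum_sM_s^\nu(G_0)\leq4D.
\]
This contradicts $\Lambda>12D$ and proves \eqref{eq:anonrep}.

In layer $k$, let node $i$ store $e_i^{(k)}$, the $b$ values $v_{s,i}$ of time $k-1$, the $b$ values $y_s(G,i)$ of time $k-2$, and the sum of the terms of \eqref{eq:anonrep} with time at most $k-3$. Items whose time is out of range are omitted. Each layer is obtained from the previous one by an update \eqref{eq:gnn}, and the width is at most $d+3b+1$. The sum is complete in layer $T+\ell+2=T+3+\lfloor12D/b\rfloor$, which outputs it.
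\end{proof}

\section{Proof of Theorem~\ref{thm:cut}}\label{app:cut}

\begin{proof}
\emph{The family.} Partition $\{1,\ldots,\lfloor n/2\rfloor\}$ into levels $B_0,\ldots,B_{T-1}$, where $|B_0|=\lfloor n/2\rfloor-T$, the last level is a pair $\{a,c\}$, and all other levels are singletons. Call two distinct elements adjacent if their levels differ by at most one. Each element $v$ gives two nodes $v^+$ and $v^-$, both with feature $(v,0,\ldots,0)$.

Let $\xi$ range over the unit sphere $S^D$ of vectors supported on $D+1$ fixed pairs inside $B_0$. In the graph $G(\xi)$, for adjacent $u$ and $v$, the edge $u^+v^+$ has weight $3+\xi_{uv}$ and the edge $u^-v^-$ has weight $3-\xi_{uv}$. If $n$ is odd, add a node $o$ with feature $0$, joined with weight $1$ to both copies of one fixed element of $B_0$. All other weights are $0$.

Obtain $G'(\xi)$ by changing the weights of $a^+c^+$ and $a^-c^-$ to $0$, and those of $a^+c^-$ and $a^-c^+$ to $3$. Let $K$ consist of all $G(\xi)$ and $G'(\xi)$.

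The cut around the nodes with sign $+$ shows that $G(\xi)$ has min-cut value at most $1$. In $G'(\xi)$, the nodes other than $o$ are connected by edges of weight at least $2$, and the cut around $o$, if $o$ exists, has value $2$. So $G'(\xi)$ has min-cut value at least $2$.

\emph{Part (i).} Some $\xi_{uv}$ is nonzero, so $u^+$ and $u^-$ have different colors in round $1$. Once the two copies of an element have different colors, each is the only node of its color. In the next round, the two copies of any element adjacent to it through a pair other than $\{a,c\}$ are separated as well. Thus all copies in $B_0\cup B_1$ are separated by round $2$, and those in $B_t$ by round $t+1$ for $t\geq1$. All $n$ colors are distinct in round $T$. The color of any node in round $T+2$ then lists these colors and the weight between every two of them. It determines the graph up to isomorphism, and hence the min-cut value.

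\emph{Part (ii).} Consider the states on $G(\xi)$, and put $\Delta_v^{(k)}(\xi)=h_{v^+}^{(k)}-h_{v^-}^{(k)}$. Exchanging all signs is an isomorphism from $G(\xi)$ to $G(-\xi)$. So $\Delta_v^{(k)}$ is a continuous odd function of $\xi$.

For $v\in B_t$ and $k\leq t$ we have $\Delta_v^{(k)}=0$. This is clear for $k=0$. For $1\leq k\leq t$, induction shows that the two copies of $v$, and the two copies of each adjacent element, have equal states in layer $k-1$. All positive weights at $v^\pm$ equal $3$, and every other node is joined to both $v^+$ and $v^-$ with weight $0$. The two nodes therefore receive the same multiset of messages.

Suppose that $2\sum_{k=T}^{L-1}p_k\leq D$. Apply the Borsuk--Ulam theorem to $(\Delta_a^{(k)},\Delta_c^{(k)})_{T\leq k<L}$; if this list is empty, take any $\xi$. Together with the previous paragraph, we obtain $\xi$ such that
\[
h_{a^+}^{(k)}=h_{a^-}^{(k)}\quad\text{and}\quad h_{c^+}^{(k)}=h_{c^-}^{(k)}\qquad\text{on $G(\xi)$, for all }k<L.
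\]
Passing from $G(\xi)$ to $G'(\xi)$ changes the weights only at $a^\pm$ and $c^\pm$. At each of these nodes it exchanges the weights $3$ and $0$ between two senders with equal states. By induction, all states on $G(\xi)$ and $G'(\xi)$ agree up to and including layer $L$. The min-cut values differ by at least $1$, so the error is at least $1/2$ on one of the two graphs. Hence $2\sum_{k=T}^{L-1}p_k\geq D+1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:idlower}}\label{app:idlower}

\begin{proof}
Take disjoint sets $A,B\subseteq[n]$ of size $\lfloor n/2\rfloor$, and let $N=\binom{\lfloor n/2\rfloor}{2}$. For unit vectors $\xi,\xi'\in\R^N$, let $G(\xi,\xi')$ have weights $\xi$ inside $A$, weights $\xi'$ inside $B$, and weight $0$ elsewhere. Give node $i$ the feature $(i,0,\ldots,0)$. These graphs form a compact set $K$. On $K$ set $f_i=\langle\xi,\xi'\rangle$ for all $i$.

Any color of round $2$ determines $(\xi,\xi')$, so this function is WL-compatible on $K$. By Theorem~\ref{thm:anon}, a continuous GNN without identities generates it on $K$. Its output on all of $\G_{n,d}$ is a continuous WL-compatible extension $F$.

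Now consider a GNN with identities such that $np(L-1)<N$. By the Borsuk--Ulam theorem, there is a $\xi$ for which all states in layers $0,\ldots,L-1$ agree on $G(\xi,\xi)$ and $G(-\xi,-\xi)$. In $G(\xi,-\xi)$, each node of $A$ has the same row of weights as in the first graph, and each other node has the same row as in the second. By induction, $G(\xi,-\xi)$ has these same states in layers $0,\ldots,L-1$. A node of $A$ thus gives the same output on $G(\xi,\xi)$ and $G(\xi,-\xi)$, where the target values are $1$ and $-1$. The error is at least $1$ on one of them.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The output of a continuous GNN without identities is continuous and WL-compatible. Conversely, apply Theorem~\ref{thm:anon} to $K=\Q_{n,d}$, with $T=n-1$ and $D=\binom n2+nd$. Its construction keeps the features, so Lemma~\ref{lem:ext} applies. Every continuous WL-compatible function on $\G_{n,d}$ is therefore generated with width at most $d+3b+1$ and depth at most $n+5+12D/b$. This proves the characterization.

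Let $p\geq6d+12$. Then $b=\lfloor(p-d-1)/3\rfloor\geq p/6$ gives
\[
L(n,d,p)\leq n+5+\frac{36n^2+72nd}{p}\leq13n+5+\frac{36n^2}{p}.
\]
In Theorem~\ref{thm:id}, the choice $b=\lfloor(p-3d-3)/4\rfloor\geq p/8$ gives depth at most $8+3400n/p$.

Proposition~\ref{prop:idlower} gives the lower bound on $L_{\rm id}$, since $\binom{\lfloor n/2\rfloor}{2}\geq(n-1)(n-3)/8\geq n^2/16$ for $n\geq8$. For the lower bound on $L$, apply Theorem~\ref{thm:cut} with $T=\lfloor n/4\rfloor$ and $D=\binom T2-1$. As in Appendix~\ref{app:idlower}, Theorem~\ref{thm:anon} extends the min-cut function from that family to a continuous WL-compatible function on $\G_{n,d}$. Both lower bounds were proved for a fixed positive error on a compact set, so they hold for approximation as well.
\end{proof}

\end{document}
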